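# Max-Min Fair Sensor Scheduling for Coupled Processes: Cost-Based Rules and Approximation Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract—** Several sensors observe an arbitrarily coupled linear Gaussian system and send raw measurements to a Kalman filter over a lossless link. The communication budget must be met at every step. The cost of a sensor is the error in its own signal, relative to its noise level. We determine how close the rule "serve the sensor with the largest cost" comes to max-min fairness. With one transmission per step and log-determinant prediction costs, the rule minimizes the average of the largest cost within a factor 2, for every time-varying system with nondegenerate covariances. It minimizes the largest long-run average cost within a factor 3, if the system is also time-invariant and controllable from the process noise. Improving either factor is NP-hard. For mean-square costs, it is NP-hard to attain any constant factor with one transmission per step. If the budget is divisible, however, the worst-case ratio of the rule for mean-square filtering costs is exactly $e/(e-1)$, for the same two criteria and classes of systems.

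## I. Introduction

When many sensors share one link to a remote estimator, a scheduler has to decide which of them are heard. Minimizing the total error can leave some of the monitored signals poorly estimated. Max-min fairness avoids this by minimizing the error of the worst one.

Wu, Ren, Hong and Shi [1] formulated fair scheduling as a game between an allocator and a "judge" who selects the worst sensor. Their cost-based algorithm moves resource toward the sensors whose costs are large, and its equilibria are max-min fair. Their processes are independent, and their budget is imposed only on average. They left a budget that holds at every step as future work. Independence is also assumed in the min-max formulations of [2], [3] and in the maximum-error-first heuristic of [4]. With coupling, the reason for the optimality of a cost-based rule disappears, because the best way to help one sensor may be to listen to another.

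The guarantees known for coupled systems concern other objectives. Greedy scheduling obtains half of the best reduction in the log-determinant of the batch error covariance [5]. For the mean-square error, the greedy bounds of [6] depend on the system matrices, and choosing a fixed set of sensors admits no constant-factor approximation unless P = NP [7]. In static design without a prior, maximizing information also minimizes the largest variance [8]. For static Gaussian processes, information gain has been used to bound posterior variances from above [9], [10]. To our knowledge, no published result gives a system-independent ratio for fair scheduling of a coupled dynamical system.

This paper gives such ratios and shows that they are sharp. Unlike in [1], the sensors send raw measurements instead of local estimates, and each error is normalized by the noise of its sensor. All results assume nondegenerate covariances. Those on the largest average cost, which is the criterion of [1], also assume time invariance and controllability from the process noise. There are three contributions.

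1. With one transmission per step and log-determinant prediction costs, serving the largest cost is within a factor 2 of optimal for the average largest cost. It is within a factor 3 for the largest average cost (**Theorem 1**). No stability or bound on the dimension is needed.
2. Unless P = NP, no polynomial-time scheduler improves either factor, even with full knowledge of a stable time-invariant system. For mean-square costs, every constant factor is NP-hard to attain (**Theorem 2**).
3. With a divisible budget and mean-square filtering costs, cost-based allocation is within a factor $e/(e-1)$ of optimal. This covers the steady-state equilibria of the iteration in [1] (**Theorem 3** and **Corollary 1**). With one transmission per step, the mean-square ratio tends to $4/3$ as the prediction errors become small relative to the noise (**Theorem 4**). Both constants are exact for these rules.

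Section II formulates the problem. Section III treats log-determinant costs and hardness, and Section IV treats mean-square costs. Section V gives the extremal examples, and Section VI concludes.

*Notations:* The order $\preceq$ is the semidefinite order, and $\operatorname{Tr}$ is the trace. The set $\mathcal R=\{r\in\mathbb R^n: r\ge0,\ \mathbf 1^\top r=1\}$ is the simplex, $\mathbf e_i$ is its $i$-th vertex, and $P_{\mathcal R}$ is the Euclidean projection onto it. Sums over $k$ run from $0$ to $T-1$. Time arguments are omitted when they are clear.

## II. The Fair Scheduling Problem

### A. Problem Setup

A state $x(k)\in\mathbb R^d$ is observed by $n$ sensors, whose outputs may be vectors:
$$x(k+1)=A(k)x(k)+w(k),\qquad y_i(k)=H_i(k)x(k)+v_i(k).$$
The vectors $x(0)$, $w(k)$ and $v_i(k)$ are independent, centered and Gaussian, with covariances $\Pi$, $Q(k)$ and $R_i(k)$. Write $S_i=H_i^\top R_i^{-1}H_i$. The following assumption holds throughout and keeps all error covariances invertible.

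**Assumption 1 (Nondegeneracy).** *For all $i$ and $k$, $\Pi\succ0$, $R_i(k)\succ0$ and $A(k)A(k)^\top+Q(k)\succ0$.*

A *schedule* $a$ is a sequence of allocations $a(k)\in\mathcal R$. A sensor with share $a_i(k)$ delivers a measurement with noise covariance $R_i(k)/a_i(k)$, and nothing if its share is zero. With $S^a(k)=\sum_i a_i(k)S_i(k)$, the filtering covariance $P^a$ and the prediction covariance $\Sigma^a$ obey
$$P^a(k)=\big(\Sigma^a(k)^{-1}+S^a(k)\big)^{-1},\qquad \Sigma^a(k+1)=A(k)P^a(k)A(k)^\top+Q(k),\tag{1}$$
with $\Sigma^a(0)=\Pi$.

A schedule is *integral* if exactly one sensor transmits at each step. We then also write $a(k)$ for the index of that sensor. A scheduler that randomizes or reacts to the received data obeys (1) on every sample path, so our comparisons apply to it pathwise.

We use three costs for sensor $i$:
$$J_i^a(k)=\operatorname{Tr}(S_iP^a),\qquad E_i^a(k)=\operatorname{Tr}(S_i\Sigma^a),\qquad L_i^a(k)=\ln\det(I+S_i\Sigma^a).$$
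The first two are the mean-square filtering and prediction errors of the normalized signal $R_i^{-1/2}H_ix$, and $J_i^a\le E_i^a$. The third is the log-determinant of the normalized innovation covariance. For a scalar sensor it equals $\ln(1+E_i^a)$.

### B. Two Games

The judge may select one sensor for the whole horizon, or a new sensor at every step. For a cost $C\in\{J,E,L\}$, the allocator then pays
$$V_T(C^a)=\max_i\frac1T\sum_k C_i^a(k)\qquad\text{or}\qquad W_T(C^a)=\frac1T\sum_k\max_i C_i^a(k).$$
Let $V_\infty$ and $W_\infty$ be the upper limits as $T\to\infty$. Clearly $V_T\le W_T$. The criterion of [1] is $V_\infty$.

**Problem 1.** *Minimize $V_T(C^a)$ or $W_T(C^a)$, either over integral schedules or over all schedules.*

Our bounds in terms of $V_\infty$ compare a schedule with time shifts of its competitor. They need one more assumption, which is also made in [1].

**Assumption 2 (Time Invariance).** *The matrices $A,Q,H_i,R_i$ do not depend on $k$, and $(A,\sqrt Q)$ is controllable.*

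For a schedule $b$, let $b^s$ be the shifted schedule $b^s(k)=b(s+k)$.

**Lemma 1.** *Under Assumption 2 there is $c\in(0,1]$, depending only on the system, with the following property. For every $b$ and $s\ge0$, the filter that starts from $c\Pi$ and uses $b^s$ has covariances at most $\Sigma^b(s+k)$ and $P^b(s+k)$ at time $k$.*

*Proof:* Recursion (1) is nondecreasing in the covariance and nonincreasing in $S^a$. It therefore suffices to find $c$ with $\Sigma^b(s)\succeq c\Pi$ for all $b$ and $s$.

Let $\bar S=\sum_iS_i$ and $g(X)=AX(I+\bar SX)^{-1}A^\top+Q$ for $X\succeq0$. Then $\Sigma^b(s)\succeq g^s(\Pi)\succ0$, and $g^s(\Pi)\succeq g^d(0)$ for $s\ge d$. The range of $g(X)$ is $A\operatorname{range}(X)+\operatorname{range}(Q)$, so controllability gives $g^d(0)\succ0$. Take the largest $c$ for which $c\Pi$ lies below each of $\Pi,g(\Pi),\dots,g^{d-1}(\Pi)$ and $g^d(0)$. ∎

We write $\kappa=d\ln(1/c)$.

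### C. Cost-Based Schedules

The algorithm of [1] is the iteration
$$r\leftarrow P_{\mathcal R}\big(r+\varepsilon J(r)\big),\tag{2}$$
where $J(r)$ is the vector of costs. An allocation is a fixed point exactly when $r^\top J(r)=\max_iJ_i(r)$, that is, when only the worst sensors receive resource. We impose this condition at each step.

**Definition 1.** *A schedule $a$ is cost-based for $C$ if $a(k)^\top C^a(k)=\max_iC_i^a(k)$ for every $k$.*

The costs $L^a(k)$ and $E^a(k)$ are known before $a(k)$ is chosen. An integral cost-based schedule for either of them simply serves a sensor with the largest cost. For $J$, take $a(k)$ to maximize the concave function
$$r\mapsto\ln\det\Big(\Sigma^a(k)^{-1}+\sum_ir_iS_i(k)\Big)\tag{3}$$
over $\mathcal R$. Its gradient at $a(k)$ is $J^a(k)$, so Definition 1 is its optimality condition. None of these rules uses future system matrices.

**Remark 1.** The normalization by the sensor noise cannot be dropped. Let $x$ be scalar white noise of variance one, with $S_1=1$ and $S_2=s$. If the two costs were $P$ and $P/2$, a cost-based rule would use only sensor 1 and obtain $P=1/2$. Sensor 2 gives $P=1/(1+s)$.

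## III. Fair Scheduling with One Transmission per Step

### A. Performance of the Cost-Based Rule

**Theorem 1.** *Let $a$ be an integral cost-based schedule for $L$. For every integral schedule $b$ and every finite $T$:*

1. *$W_T(L^a)\le 2\,W_T(L^b)$;*
2. *under Assumption 2, $W_T(L^a)\le 3\,V_\infty(L^b)+\kappa/T$, and hence $V_\infty(L^a)\le3\,V_\infty(L^b)$.*

*Proof:* Run several integral schedules on the same state trajectory, each with its own independent measurement noises. Let $\mathcal G(a,b,\dots)$ be twice the mutual information between $(x(0),\dots,x(T-1))$ and all their data. Adding a schedule cannot decrease $\mathcal G$.

Expand $\mathcal G$ by the chain rule in chronological order. A measurement by sensor $i$ at time $k$ contributes $\ln\det(I+S_i\Sigma')$, where $\Sigma'$ is the covariance of $x(k)$ given all preceding measurements. These include everything that any listed schedule collected before time $k$. Hence $\Sigma'$ is at most the prediction covariance of *any one* of the listed schedules, and we may choose a different one for each term.

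For a single schedule the expansion gives
$$\mathcal G(a)=\sum_kL^a_{a(k)}(k)=T\,W_T(L^a),$$
because $a$ is cost-based. For the pair $a,b$, bound every term using the covariance of $b$:
$$\mathcal G(a)\le\mathcal G(a,b)\le\sum_k\Big[L^b_{a(k)}(k)+L^b_{b(k)}(k)\Big]\le2T\,W_T(L^b).$$
This proves part 1.

For part 2, the term $L^b_{b(k)}(k)$ is an obstacle, since $b$ may serve each sensor exactly when its cost is far above its average. We remove it by using two shifts of $b$ and letting each predict the measurements of the other.

Keep the sequence $a$ fixed, and let $\mathcal G_c$ denote $\mathcal G$ when the initial covariance is $c\Pi$. Bound the measurements of $a$ and $b^t$ using the covariance of $b^s$, and those of $b^s$ using the covariance of $b^t$. By Lemma 1,
$$\mathcal G_c(a)\le\mathcal G_c(a,b^s,b^t)\le\sum_k\Big[L^b_{a(k)}(s+k)+L^b_{b(t+k)}(s+k)+L^b_{b(s+k)}(t+k)\Big].$$
Average over $(s,t)\in\{0,\dots,U-1\}^2$. In each of the three terms, the sensor index does not depend on the shift that appears in the time argument. The average of each term is therefore at most
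$$\max_i\frac1U\sum_{s=0}^{U-1}L_i^b(s+k).$$
Letting $U\to\infty$ gives $\mathcal G_c(a)\le3T\,V_\infty(L^b)$.

It remains to restore the initial covariance. The data of $a$ have the form $Mx(0)+\nu$, where $\nu$ is independent of $x(0)$ and has covariance $\Omega\succ0$. If $\lambda_1,\dots,\lambda_d\ge0$ are the eigenvalues of $\Pi M^\top\Omega^{-1}M$, then
$$\mathcal G(a)-\mathcal G_c(a)=\sum_{j=1}^d\ln\frac{1+\lambda_j}{1+c\lambda_j}\le\kappa .\qquad∎$$

**Remark 2.** Merging a greedy solution with its competitor is the device of Fisher, Nemhauser and Wolsey [11]. They use it to show that greedy collects much value. Here it shows that the greedy schedule cannot collect much information if some other schedule keeps all costs small.

### B. Limits of Other Schedulers

No online scheduler, even a randomized one, improves the factor 2. To see this, take $T=2$, $d=n$, $\Pi=A=I$ and $Q=0$. Let $S_i(0)=s\mathbf e_i\mathbf e_i^\top$, and let $S_i(1)=s\mathbf e_j\mathbf e_j^\top$ for all $i$, where $j$ is uniformly random and is disclosed at time 1. A scheduler that knows $j$ pays at most $\ln(1+s)+\ln2$ in total. An online scheduler pays at least $(2-1/n)\ln(1+s)$ in expectation.

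Knowing the future does not help an efficient scheduler either.

**Theorem 2.** *Fix $\epsilon>0$. Consider systems with integer matrices, written in binary, that satisfy Assumptions 1 and 2 and have nilpotent $A$. With $b$ ranging over integral schedules, it is NP-hard to approximate*

1. *$\inf_bV_T(L^b)$ within a factor $3-\epsilon$;*
2. *$\inf_bW_T(L^b)$ within a factor $2-\epsilon$;*
3. *$\inf_bV_\infty(C^b)$ or $\inf_bW_\infty(C^b)$, for $C\in\{J,E\}$, within any constant factor.*

*Parts 1 and 2 hold both for $T=\infty$ and for finite $T$ written in unary.*

The proof is in the Appendix. Like [7], it starts from exact cover by 3-sets. The system creates information exactly as fast as the link can carry it, and only an exact cover keeps up. Without one, a deficit accumulates in a long memory. A family of "audit" sensors, built from the matrices of Gabizon and Raz [12], converts this small deficit into a large cost at every step. Serving an audit sensor cannot remove the deficit, because it delivers slightly less than the system creates.

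**Remark 3.** Theorems 1 and 2 match as statements about schedulers. For rational data, the covariances in (1) under an integral schedule, and those in the proof of Lemma 1, are Schur complements of rational matrices of polynomial size. So the cost-based rule runs in time polynomial in the input length and $T$, and $\kappa$ is polynomial in the input length.

In the Appendix, the gap holds for every $T$ beyond a polynomial threshold. A polynomial-time scheduler with factor $3-\epsilon$ or $2-\epsilon$ would therefore decide exact cover, even if it were allowed an additive term of a polynomial divided by $T$.

## IV. Fairness in Mean-Square Error

Theorem 2 excludes a general constant for mean-square costs with one transmission per step, unless P = NP. We now recover a constant in two cases: when the budget is divisible, and when each measurement is weak.

### A. Comparison of Two Kalman Filters

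The next lemma compares any two filters for the same system. Its inequalities have the form used to bound the price of anarchy [13], [14]. The proof uses relative entropy between two filters as a potential, an idea familiar from filter stability [15].

For $X,Y\succ0$, let
$$\Phi(X,Y)=\operatorname{Tr}(X^{-1}Y)-\ln\det(X^{-1}Y)-d\ \ge0 .$$
This is twice the relative entropy of $\mathcal N(0,Y)$ with respect to $\mathcal N(0,X)$.

**Lemma 2.** *Let the schedules $a$ and $b$ start from the covariances $\Pi$ and $\Pi'\succ0$. Then*
$$\sum_k\operatorname{Tr}(S^aP^a)\le\sum_k\operatorname{Tr}(S^aP^b)+\frac1e\sum_k\operatorname{Tr}(S^bP^a)+\Phi(\Pi,\Pi'),\tag{4}$$
$$\sum_k\ln\det(I+S^a\Sigma^a)\le\sum_k\operatorname{Tr}(S^aP^b)+\frac14\sum_k\operatorname{Tr}(S^b\Sigma^a)+\Phi(\Pi,\Pi').\tag{5}$$

*Proof:* The time update applies the same linear map to both Gaussian laws and adds the same noise. By data processing,
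$$\Phi(\Sigma^a(k+1),\Sigma^b(k+1))\le\Phi(P^a(k),P^b(k)).$$
With $\Delta(k)=\Phi(P^a,P^b)-\Phi(\Sigma^a,\Sigma^b)$, telescoping gives
$$0\le\Phi(\Pi,\Pi')+\sum_k\Delta(k).\tag{6}$$

Fix $k$. Put $M=(\Sigma^a)^{-1}$, $D=\Sigma^b-P^b\succeq0$ and $\lambda_a=\ln\det(I+S^a\Sigma^a)$, and define $\lambda_b$ likewise. From $(P^a)^{-1}=M+S^a$ we get
$$\Delta=\operatorname{Tr}(S^aP^b)-\operatorname{Tr}(MD)-\lambda_a+\lambda_b.\tag{7}$$
All these quantities are invariant under a change of state coordinates. Choose coordinates in which $\Sigma^b=I$ and $S^b=\operatorname{diag}(\sigma_j)$. Then $D=\operatorname{diag}(t_j)$ with $t_j=\sigma_j/(1+\sigma_j)$, and $\lambda_b=\sum_j\ln(1+\sigma_j)$. We will use the inequality $(X^{-1})_{jj}\ge1/X_{jj}$ for $X\succ0$.

To prove (4), note that $\operatorname{Tr}(MP^a)=d-\operatorname{Tr}(S^aP^a)$ and $\ln\det(MP^a)=-\lambda_a$. The inequality $\Phi(\Sigma^a,P^a+D)\ge0$ therefore reads
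$$\operatorname{Tr}(MD)+\lambda_a\ge\operatorname{Tr}(S^aP^a)+\ln\frac{\det(P^a+D)}{\det P^a}.\tag{8}$$
With $p_j=(P^a)_{jj}$,
$$\ln\frac{\det(P^a+D)}{\det P^a}=\int_0^1\operatorname{Tr}\big(D(P^a+\tau D)^{-1}\big)\,d\tau\ge\sum_j\ln\Big(1+\frac{t_j}{p_j}\Big).\tag{9}$$
Let $u_j=(1+\sigma_j)p_j$. Concavity of the logarithm and $\ln u\le u/e$ give
$$\ln(1+\sigma_j)-\ln\Big(1+\frac{t_j}{p_j}\Big)=-\ln\Big(1-t_j+\frac{t_j}{u_j}\Big)\le t_j\ln u_j\le\frac{\sigma_jp_j}{e}.\tag{10}$$
Combining (7)–(10),
$$\Delta\le\operatorname{Tr}(S^aP^b)-\operatorname{Tr}(S^aP^a)+\tfrac1e\operatorname{Tr}(S^bP^a).$$
Now (6) yields (4).

To prove (5), let $q_j=(\Sigma^a)_{jj}$. Then
$$\operatorname{Tr}(MD)+\tfrac14\operatorname{Tr}(S^b\Sigma^a)\ge\sum_j\Big(\frac{t_j}{q_j}+\frac{\sigma_jq_j}4\Big)\ge\sum_j\frac{\sigma_j}{\sqrt{1+\sigma_j}}\ge\lambda_b .$$
By (7), $\Delta\le\operatorname{Tr}(S^aP^b)-\lambda_a+\frac14\operatorname{Tr}(S^b\Sigma^a)$, and (6) yields (5). ∎

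### B. Allocation of a Divisible Budget

Define the average regret of a schedule $a$ by
$$\rho_T=V_T(J^a)-\frac1T\sum_ka(k)^\top J^a(k).$$
A schedule that is cost-based for $J$ has $\rho_T\le0$.

**Theorem 3.** *For every schedule $b$ and every finite $T$:*

1. *if $a$ is cost-based for $J$, then $W_T(J^a)\le\frac e{e-1}W_T(J^b)$;*
2. *under Assumption 2, every schedule $a$ satisfies*
$$V_T(J^a)\le\frac e{e-1}\Big(V_\infty(J^b)+\rho_T+\frac\kappa T\Big).$$

*Proof:* Apply (4) with $\Pi'=\Pi$. If $a$ is cost-based, its left side is $TW_T(J^a)$. Its right side is at most $TW_T(J^b)+e^{-1}TW_T(J^a)$. This proves part 1.

For part 2, apply (4) to $b^s$ with $\Pi'=c\Pi$. Since $\Phi(\Pi,c\Pi)=d(c-1-\ln c)\le\kappa$, Lemma 1 gives
$$T\big(V_T(J^a)-\rho_T\big)\le\sum_ka(k)^\top J^b(s+k)+\frac1e\sum_kb(s+k)^\top J^a(k)+\kappa .$$
Average over $0\le s<U$ and let $U\to\infty$. The first sum has upper limit at most $TV_\infty(J^b)$. For $k<T$, the average of $b(s+k)$ differs by $O(T/U)$ from $\frac1U\sum_{s<U}b(s)$, which lies in $\mathcal R$ and does not depend on $k$. Hence the second sum has upper limit at most $TV_T(J^a)$. Rearranging proves the claim. ∎

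The theorem applies to iteration (2) in two ways. The second does not require the iteration to converge.

**Corollary 1.** *Let Assumption 2 hold, and let $V^\star=\inf_bV_\infty(J^b)$ over all schedules.*

1. *Suppose the costs under a constant allocation $r$ converge to a finite vector $J(r)$, and $r$ is a fixed point of (2). Then $\max_iJ_i(r)\le\frac e{e-1}V^\star$.*
2. *Suppose the system is detectable from all sensors together. For $0<\eta<1-1/e$, $\varepsilon>0$ and $r(0)\in\mathcal R$, set*
$$a(k)=(1-\eta)r(k)+\frac\eta n\mathbf 1,\qquad r(k+1)=P_{\mathcal R}\big(r(k)+\varepsilon J^a(k)\big).$$
*Then $V_\infty(J^a)\le(V^\star+\varepsilon\Gamma^2/2)/(1-1/e-\eta)$, where $\Gamma<\infty$ depends only on the system and $\eta$.*

*Proof:* In part 1, $\rho_T\to\max_iJ_i(r)-r^\top J(r)=0$.

In part 2, $S^a(k)\succeq\eta\bar S/n$. Detectability and monotonicity of (1) give a uniform bound $\|J^a(k)\|_2\le\Gamma$. As in [16], nonexpansiveness of the projection gives
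$$\|r(k+1)-\mathbf e_i\|^2\le\|r(k)-\mathbf e_i\|^2+2\varepsilon\big(r(k)^\top J^a(k)-J_i^a(k)\big)+\varepsilon^2\Gamma^2 .$$
Sum over $k$, and use $\|r(0)-\mathbf e_i\|^2\le2$ and $a^\top J^a\ge(1-\eta)r^\top J^a$. The result is
$$\rho_T\le\eta V_T(J^a)+\frac1{\varepsilon T}+\frac{\varepsilon\Gamma^2}2 .$$
Theorem 3 completes both parts. ∎

### C. One Weak Measurement per Step

**Theorem 4.** *Let $a$ be an integral cost-based schedule for $E$. Suppose that $E_i^a(k)\le\delta\le1$ for all $i$ and all $k<T$. Then for every schedule $b$, integral or not,*
$$W_T(E^a)\le\frac4{3-2\delta}\,W_T(J^b).$$
*Under Assumption 2, $W_T(J^b)$ may be replaced by $V_\infty(J^b)+\kappa/T$.*

*Proof:* At every step,
$$\ln\det(I+S^a\Sigma^a)\ge\ln\big(1+\operatorname{Tr}(S^a\Sigma^a)\big)\ge(1-\delta/2)\max_iE_i^a .$$
Thus (5) with $\Pi'=\Pi$ gives $(1-\delta/2)W_T(E^a)\le W_T(J^b)+\frac14W_T(E^a)$. For the second statement, apply (5) to $b^s$ with $\Pi'=c\Pi$ and average over $s$, as in Theorem 3. ∎

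Since $J\le E$, the same ratio holds when both schedules are evaluated by $J$, or both by $E$. The hypothesis describes fast sampling. If a continuous-time system with white observation noise is sampled with period $\tau$ on a fixed interval, the covariances stay bounded and $S_i=O(\tau)$. Then $\delta=O(\tau)$.

## V. Examples

The following systems satisfy Assumptions 1 and 2. They show that the constants $2$, $3$, $e/(e-1)$ and $4/3$ are exact for the cost-based rules, with no complexity assumption. In each example the $S_i$ are diagonal, and we call their entries precisions.

**Example 1 (The constants 2 and 3).** Let $z(k)\in\mathbb R^m$ and $\zeta(k)\in\mathbb R^\beta$, $\beta\ge1$, be independent standard white noises. The state is $(z(k),\dots,z(k-m),\zeta(k))$. For $i\le m$, sensor $i$ has precision $s$ on each of $z_i(k),\dots,z_i(k-m+1)$. Sensor $m+1$ has precision $s$ on every coordinate of $z(k-m)$ and $\zeta(k)$.

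Measure $L$ in units of $\ln(1+s)$. Initially the last sensor has cost $m+\beta$ and the others have cost $m$. Its data say nothing about later states, so the cost-based rule serves it forever and pays $m+\beta$.

Now serve sensors $1,\dots,m$ in turn. As $s\to\infty$, the cost of the last sensor tends to $\beta$, and each other cost cycles through $1,\dots,m$. With $\beta=m$, the ratio for $W_\infty$ tends to 2. With $m$ odd and $\beta=(m+1)/2$, the ratio for $V_\infty$ tends to $(3m+1)/(m+1)$, which approaches 3.

**Example 2 (The constant $e/(e-1)$).** Let $z(k)$ be scalar white noise of variance $m$, and let $\zeta(k)\in\mathbb R^m$ be independent standard white noise. The state is again $(z(k),\dots,z(k-m),\zeta(k))$. Fix $\mu>e-2$.

Sensor 1 has precision 1 on $z(k)$, precision $(e-1)/m$ on each of $z(k-1),\dots,z(k-m)$, and precision $\mu/m$ on each coordinate of $\zeta(k)$. Sensor 2 has precision $e$ on $z(k)$ only. In steady state under $r=(1,0)$, we have $J_2<e$ and
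$$J_1=\frac1{1+\frac1m}+\sum_{j=1}^m\frac{\frac{e-1}m}{1+\frac1m+\frac{j(e-1)}m}+\frac\mu{1+\frac\mu m}\ \longrightarrow\ 2+\mu\qquad(m\to\infty).$$
For large $m$, this $r$ is therefore a fixed point of (2). If $\Pi$ is its steady-state prediction covariance, $r$ is also the unique maximizer of (3) at every step.

Under $r=(0,1)$, after $m$ steps, $J_1\le1+\mu$ and $J_2\le1$. For both criteria the limiting ratio is at least $(2+\mu)/(1+\mu)$, which tends to $e/(e-1)$ as $\mu\downarrow e-2$.

**Example 3 (The constant 4/3).** This is an analogue of Pigou's routing example [13]. For $s>0$, $\mu>1$ and $0<q<1$, take $\Pi=I$ and
$$A=\operatorname{diag}\big(\sqrt{(1+s)(1-q)},\,0\big),\quad Q=\operatorname{diag}(q,1),\quad S_1=\operatorname{diag}(s,\mu s),\quad S_2=\operatorname{diag}(2s,0).$$
The cost-based rule for $E$ always serves sensor 1, keeps $\Sigma=I$, and pays $(1+\mu)s$. If sensor 2 is always served, the steady prediction variance of the first coordinate tends to $1/2$ as $q\to0$. The largest cost then tends to $(1/2+\mu)s$. As $\mu\downarrow1$ the ratio tends to $4/3$, however small $s$ is.

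## VI. Conclusion

Under coupling, serving the worst sensor is no longer exactly fair, but for noise-normalized costs its loss is bounded by small universal constants. With one transmission per step and log-determinant prediction costs, the constant is 2 when the judge selects a sensor at every step. It is 3 when the judge selects once and Assumption 2 holds. Both are optimal among polynomial-time schedulers unless P = NP. For mean-square costs, the worst-case ratio of the rule is $e/(e-1)$ with a divisible budget and tends to $4/3$ with weak measurements.

We have not shown that the last two constants are optimal among all online schedulers. The hardness proof uses vector sensors and gains with polynomially many bits, so better factors may be possible for scalar sensors or moderate gains. Simultaneous indivisible transmissions, packet losses and the transmission of local estimates are not covered.

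## Appendix

### A. Matrices That Preserve Rank

For real $\theta$ and $2\le K\le N$, let $F_\theta$ be the $(K-1)\times N$ matrix with entries $(F_\theta)_{pq}=\theta^{pq}$. The following lemma is due to Gabizon and Raz [12]. We include its proof over the reals.

**Lemma 3.** *Let $\mathcal K\subseteq\mathbb R^N$ be a subspace of dimension at least $K-1$. For all but at most $NK^2$ values of $\theta$, the restriction of $F_\theta$ to $\mathcal K$ has rank $K-1$.*

*Proof:* Choose $f_1,\dots,f_{K-1}\in\mathcal K$ whose last nonzero entries are in positions $q_1<\dots<q_{K-1}$. Entry $(p,j)$ of $F_\theta[f_1\cdots f_{K-1}]$ is a polynomial in $\theta$ of degree exactly $pq_j$. By the strict rearrangement inequality, only the identity permutation attains the largest degree in the expansion of the determinant. So the determinant is a nonzero polynomial of degree $\sum_ppq_p\le NK^2$. ∎

### B. Proof of Theorem 2

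An instance of exact cover by 3-sets is a family of triples in $\{1,\dots,K\}$, where $K=3m$. Deciding whether $m$ of the triples are pairwise disjoint is NP-complete [17]. We may assume that $m$ exceeds any fixed constant.

*1) Construction:* Set
$$h=(m+2)K,\quad N=hmK,\quad k_0=(h+1)m,\quad\Theta=mNK^2,$$
$$B=KN\Theta^{2KN},\quad\gamma=B^N,\quad\Lambda=\ln\gamma^2 .$$
Then $\operatorname{Tr}(F_\theta F_\theta^\top)\le B$ for $\theta\in\{1,\dots,\Theta\}$, and $K\ln(2+2B)\le\Lambda$. An integer $\beta\in[0,K]$ will be chosen later.

Let $z(k)\in\mathbb R^K$ and $\zeta(k)\in\mathbb R^\beta$ be independent standard white noises. The state is
$$x(k)=\big(z(k),\dots,z(k-m+1),\ o(k),\ \zeta(k)\big),$$
where
$$o(k)=\big(z(k-m),\dots,z(k-k_0+1)\big)\in\mathbb R^N$$
is the old part of the memory. Thus $A$ is a nilpotent shift, $\Pi=AA^\top+Q=I$, and $(A,\sqrt Q)$ is controllable. All $R_i$ are identity matrices. There are two kinds of sensors.

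- For each triple $Z$, a *triple sensor* measures the $K$ signals $\gamma z_u(k-l)$, with $u\in Z$ and $0\le l<m$.
- For each $\theta\in\{1,\dots,\Theta\}$, an *audit sensor* measures $\gamma'\big(F_\theta o(k),\zeta(k)\big)$.

We take $\gamma'=\gamma$ until the last step of the proof. All dimensions and bit lengths are polynomial in $m$. Since $\Sigma\preceq I$ under any schedule, every cost $L_i(k)$ is at most $2K\Lambda$.

*2) An exact cover exists:* Serve its $m$ triples cyclically, and let $k\ge k_0$. The prediction covariance is diagonal, and each coordinate that has been measured has variance at most $\gamma^{-2}$.

Every coordinate of $z(s)$, $s\ge0$, is measured during the steps $s,\dots,s+m-1$. So all of $o(k)$ has been measured before time $k$, and each audit sensor has
$$L_\theta(k)\le K\ln(1+B)+\beta\ln(1+\gamma^2)\le(\beta+1)\Lambda .$$

Let $\tau_u(k)\in\{1,\dots,m\}$ be the time since a triple containing $u$ was last served. Exactly $\sum_{u\in Z}\tau_u(k)$ of the signals of the triple sensor $Z$ have not been measured. Whether or not $Z$ belongs to the cover,
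$$L_Z(k)\le\Lambda\sum_{u\in Z}\tau_u(k)+K\ln2\le\Big(\sum_{u\in Z}\tau_u(k)+1\Big)\Lambda .$$
The sum is at most $K$, and its average over a period is $(K+3)/2$.

For $T\ge Kk_0$, the first $k_0$ steps and a last incomplete period add at most $4\Lambda$ to any average. Hence, for all such $T$ and for $T=\infty$,
$$V_T(L)\le\big(\max\{\beta,K/2\}+O(1)\big)\Lambda,\qquad W_T(L)\le\big(K+O(1)\big)\Lambda,\tag{11}$$
with absolute implied constants.

*3) No exact cover exists:* Fix any integral schedule. We claim that any $m$ consecutive measurements involve at most $mK-1$ distinct linear forms in the variables $z$.

Each measurement involves at most $K$ such forms. An audit measurement involves only $K-1$, so the claim holds if one occurs. Otherwise $m$ triples are served, and two of them share an element $u$. If they are served at times $t<t'\le t+m-1$, both measure $z_u(t)$. This proves the claim.

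Fix $k\ge k_0$. Among the measurements up to time $k$, only those at times $k-k_0,\dots,k$ can involve $o(k)$. Let $G$ be the integer matrix of their coefficients on $o(k)$, with the gains $\gamma,\gamma'$ removed. These times form $h+1$ blocks of length $m$ and one further step. Therefore
$$\operatorname{rank}G\le(h+1)(mK-1)+K=N-K-1 .$$

Reveal to the estimator the vector $Go(k)$, all $z(s)$ outside $o(k)$, all $\zeta(s)$ with $s<k$, and all measurement noises. These determine the data received before time $k$. If $\beta=0$, they also determine the measurement at time $k$. Given this information, $(o(k),\zeta(k))$ has covariance $\operatorname{diag}(\Xi,I)$, where $\Xi$ is the orthogonal projector onto $\ker G$. This matrix is thus a lower bound for the corresponding block of $\Sigma(k)$, and of $P(k)$ if $\beta=0$.

By Lemma 3, $F_\theta$ has rank $K-1$ on $\ker G$ for at least a fraction $1-1/m$ of the audit sensors. Take such a $\theta$. Let $G_0$ consist of a maximal linearly independent set of rows of $G$, and let $G_1$ be $G_0$ with the rows of $F_\theta$ appended. The rows of $G_1$ are independent, and the Schur complement formula gives
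$$\det(F_\theta\Xi F_\theta^\top)=\frac{\det(G_1G_1^\top)}{\det(G_0G_0^\top)}\ge B^{-N}=\gamma^{-1}.\tag{12}$$
Indeed, the numerator is a positive integer. The denominator is at most $B^N$ by Hadamard's inequality, since each row has squared norm at most $B$. Consequently,
$$L_\theta(k)\ge\ln\det(\gamma^2F_\theta\Xi F_\theta^\top)+\beta\Lambda\ge(K+\beta-2)\Lambda .$$

The exceptional audit sensors may change with $k$, so we average over all audit sensors as well as over time. For $T\ge Kk_0$ and for $T=\infty$,
$$W_T(L)\ge V_T(L)\ge\Big(1-\frac1m\Big)\Big(1-\frac1K\Big)(K+\beta-2)\Lambda\ge\big(K+\beta-O(1)\big)\Lambda.\tag{13}$$

*4) The gaps:* With $\beta=\lceil K/2\rceil$, the ratio between (13) and (11) for $V_T$ is $3-O(1/m)$. With $\beta=K$, the ratio for $W_T$ is $2-O(1/m)$. This proves parts 1 and 2.

For part 3, take $\beta=0$ and $\gamma'=\gamma^2$. Suppose an exact cover exists. For $k\ge k_0$, the cyclic schedule has $E_Z(k)\le K\gamma^2$ and $E_\theta(k)\le\gamma^4B\gamma^{-2}$. All costs $J$ and $E$ are then at most $B\gamma^2$.

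Suppose no exact cover exists. By (12), $\operatorname{Tr}(F_\theta\Xi F_\theta^\top)\ge\gamma^{-1/(K-1)}\ge\gamma^{-1}$. At each $k\ge k_0$, at least a fraction $1-1/m$ of the audit sensors therefore have $E_\theta(k)\ge J_\theta(k)\ge\gamma^3$. For both long-run criteria and both mean-square costs, the two cases differ by a factor of at least $(1-1/m)\gamma/B$, which tends to infinity with $m$. ∎
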